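# Landing at the Nearest Point: Which Manifolds Admit an Exact Denoising Iteration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based Riemannian optimization replaces the closest-point projection onto a data manifold by a denoising network, and its guarantees carry the error of that network. On the orthogonal group, repetition can remove such an error: the iterates of one cubic polynomial, the Newton–Schulz map, converge to the exact closest point. We determine all manifolds on which some network has this property. The iterates or the landing flow of a real-analytic or rational map can converge to the closest-point projection *if and only if the manifold has constant principal curvatures*. In that case there are polynomial iterations of every order of convergence. On every other compact algebraic manifold, the best limiting error of a degree-$m$ iteration with a prescribed contraction rate is $e^{-\Theta(m)}$, which a single pass already achieves. As an application, an analytic network can land exactly on the behavior manifold of an analytic control system only if the input-output map is affine.

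## 1 Introduction

Kharitenko et al. (2025) minimize a function $f$ over a manifold $\mathcal M\subseteq\mathbb R^d$ that is known only through data. They show that the denoiser $\pi_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x)$ of the Gaussian-smoothed data density $p_\sigma$ approximates the closest-point projection $\pi$. A network $v\approx\pi_\sigma$ then drives their *denoising landing flow*
$$\dot x=-v'(x)\nabla f(v(x))+\eta\,(v(x)-x).\tag{1}$$
For the ideal choice $v=\pi$, the landing term $v(x)-x$ brings $x$ to $\mathcal M$ without moving $\pi(x)$. For a network, their bounds contain the distance between $v$ and $\pi$.

On the orthogonal group, their first benchmark, a crude map already has this ideal property. The Newton–Schulz map $v(X)=\frac12X(3I-X^\top X)$ only approximates $\pi$. Near the group, however, it never moves $\pi(X)$, and its iterates converge to $\pi(X)$ quadratically. This suggests a question that concerns the capacity of networks, whatever their training.

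> *For which manifolds is there a network whose repeated application, or whose landing flow, ends exactly at the closest point?*

Networks built from tanh, softplus, SiLU, GELU or softmax are real-analytic on all of $\mathbb R^d$, and this alone creates an obstruction. If $v$ does not move closest points, it preserves short normal segments, and hence entire normal lines. For an ellipse that is not a circle, almost every point of the plane lies on two different normal lines, so $v$ must be the identity.

This simple argument fails in higher codimension. For example, every radial field is tangent to all normal spaces of every submanifold of the unit sphere. The general answer requires the global geometry of distance functions.

### 1.1 Our contributions

- **A complete classification.** An exact iteration exists if and only if $\mathcal M$ has constant principal curvatures (Theorem 1). The map need not be a score or a gradient, and no rate of convergence is assumed. The manifold may have any codimension and need not be compact.
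- **A geometric criterion.** The main step shows that $\mathcal M$ has constant principal curvatures exactly when any two nondegenerate critical points of the same distance function are joined by a double normal.
- **Matching bounds on the other manifolds.** On a compact algebraic manifold outside this class, limiting accuracy $\epsilon$ at a prescribed contraction rate requires degree $\Theta(\log(1/\epsilon))$ (Theorem 5).

Section 5 shows that the two applications of Kharitenko et al. fall on opposite sides of the classification.

### 1.2 Related Work

**Denoising as projection.** The score is asymptotically normal to the data manifold (Stanczuk et al., 2024). Quantitative forms of this fact underlie manifold fitting (Li & Yao, 2026) and constrained optimization (Kharitenko et al., 2025; Zhang et al., 2026). Shen et al. (2026) obtain an approximate projection from the flow of a coarsely learned score. These works bound the error of particular constructions. We ask whether any analytic map can make the error vanish.

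**Landing and iterative retractions.** Exact iterations for the polar factor are classical (Higham, 2008, Chapter 8). Ablin & Peyré (2022) introduced landing on the orthogonal group, and Xiong et al. (2026) use the normality of Newton–Schulz updates on the Stiefel manifold. On general manifolds, limits of Newton steps (Zhang, 2020) and of alternating projections (Chen et al., 2026) give retractions. To our knowledge, the manifolds on which such a limit can equal $\pi$ have not been identified. The question is similar in spirit to McMullen's (1987) study of purely iterative root-finding, although the obstruction is different.

**Submanifold geometry.** Heintze, Olmos & Thorbergsson (1991) identified the submanifolds with constant principal curvatures as the isoparametric ones and their focal manifolds. The existence half of our classification follows quickly from their theorem and Terng's (1985) invariant polynomials. Our main contribution is the converse.

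The closest relatives of our double-normal condition are transnormality (Robertson, 1964) and total focality (Carter & West, 1990). Our condition also admits focal manifolds such as $SO(3)$, which is not transnormal. The proofs borrow the interleaving argument of persistence stability (Cohen-Steiner et al., 2007) and the Euclidean distance correspondence of Draisma et al. (2016).

## 2 Preliminaries

### 2.1 Manifolds and distance functions

Throughout, $\mathcal M\subseteq\mathbb R^d$ is a connected $C^\infty$ submanifold without boundary, closed as a subset, of dimension $1\le k<d$. We fix an open tubular neighborhood $\mathcal T$ on which $\pi$ is smooth. For $\tau$ below the reach, $\mathcal T(\tau)$ denotes the open tube of radius $\tau$.

Write $T_p$ and $N_p$ for the tangent and normal spaces, and $P_{T_p}$, $P_{N_p}$ for the orthogonal projections onto them. Put
$$\Sigma_p=p+N_p,\qquad \operatorname{Crit}(x)=\{p\in\mathcal M: x\in\Sigma_p\}.$$
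Thus $\operatorname{Crit}(x)$ is the critical set of $\frac12\|x-\cdot\|^2$ on $\mathcal M$. The Hessian at $p\in\operatorname{Crit}(x)$ is $I-S_p^{x-p}$, where $S_p^\xi$ is the Weingarten map in the normal direction $\xi$.

Nondegenerate critical points are isolated and continue smoothly when $x$ moves. For almost every $x$, all critical points are nondegenerate (Milnor, 1963, §6).

### 2.2 Constant principal curvatures

A normal field $\xi(t)$ along a curve $p(t)$ in $\mathcal M$ is *parallel* if $\dot\xi\in T_p$. In that case $\dot\xi=-S_p^\xi\dot p$. The manifold has *constant principal curvatures* if the eigenvalues of $S_{p(t)}^{\xi(t)}$ are constant for every such curve and field.

We use the following structure theory (Heintze et al., 1991; Terng, 1985; Palais & Terng, 1988, Chapters 6 and 8).

**Structure theorem.** *Suppose $\mathcal M$ has constant principal curvatures. After a rigid motion,*
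$$\mathcal M=\mathbb R^a\times\mathcal M'\times\{0\}\subseteq\mathbb R^a\times\mathbb R^b\times\mathbb R^{d-a-b},$$
*with $\mathcal M'$ compact and connected. Unless $b=0$, there are a compact connected isoparametric submanifold $L\subseteq\mathbb R^b$, contained in a sphere about the origin, and linear isometries $\iota_q:\mathbb R^r\to N_qL$ onto its normal spaces, such that:*

1. *For each $z$, the map $q\mapsto\iota_qz$ is a parallel normal field on $L$. For some $z_0$, the map $q\mapsto\iota_qz_0$ is a submersion of $L$ onto $\mathcal M'$.*
2. *There is a finite group $W\subseteq O(r)$ such that, for every $W$-invariant polynomial $u$, some polynomial $g$ on $\mathbb R^b$ satisfies $g(\iota_qz)=u(z)$ for all $q$ and $z$.*

## 3 Denoising as exact projection

A map $v$ is *admissible* if it is real-analytic from $\mathbb R^d$ to $\mathbb R^d$, or rational. In the rational case, orbits must avoid the zeros of the denominator.

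We say that $v$ *projects* on an open set $U\subseteq\mathcal T$ if at least one of the following holds:

- the iterates satisfy $v^n(x)\to\pi(x)$ for every $x\in U$;
- for every $x(0)\in U$, the solution of $\dot x=v(x)-x$ exists for all $t\ge0$ and tends to $\pi(x(0))$.

The second alternative is the flow (1) with a constant objective.

**Theorem 1 (Main).** *The following are equivalent.*

*(a) Some admissible map projects on a neighborhood of $\mathcal M$.*

*(b) For every $x\in\mathbb R^d$, any two nondegenerate points $p,q\in\operatorname{Crit}(x)$ satisfy $p-q\in N_p\cap N_q$.*

*(c) $\mathcal M$ has constant principal curvatures.*

*(d) For every $j\ge2$ there are a polynomial $g$ and constants $\tau,C>0$ such that $v(x)=x-\nabla g(x)$ satisfies*
$$\pi(v(x))=\pi(x),\qquad\|v(x)-\pi(x)\|\le C\|x-\pi(x)\|^j\qquad(x\in\mathcal T(\tau)).\tag{2}$$

*If $\mathcal M$ is real-analytic, it suffices in (a) that the map project on a neighborhood of one point of $\mathcal M$.*

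The proof is in Appendix A. Analytic continuation turns (a) into (b). Morse theory then shows that each focal point on a generic normal line at $p$ is equidistant from $p$ and from another critical point. This expresses the principal curvatures through the side lengths of triangles, and (b) keeps those lengths constant.

**Remark 2 (Hypotheses).** Smoothness cannot replace analyticity, since a smooth extension of $\pi$ projects near any $\mathcal M$. It also matters that the state of the iteration is $x$ alone, as in (1). The theorem does not restrict methods that store the initial point, such as Newton's method for the Lagrange system.

For compact $\mathcal M$, the maps in (d) are never exact denoisers $\pi_\sigma$ of data with support $\mathcal M$. Such a denoiser is a posterior mean, so it does not fix a point of $\mathcal M$ of largest norm.

**Remark 3 (Noise schedules).** The obstruction also applies to a schedule $v_1,v_2,\dots$ of real-analytic maps of $\mathbb R^d$. Suppose they map a neighborhood $U\subseteq\mathcal T$ of $\mathcal M$ into itself, and that $v_n\circ\dots\circ v_i\to\pi$ on $U$ for every starting index $i$. Then (c) holds, as shown in Appendix A.1.

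## 4 The cost of approximate landing

Let $\mathcal M$ be compact. Fix a rate $\lambda\in(0,1)$ and a radius $\tau$ below the reach. The *drift* of a map $v$ is the smallest $\epsilon(v)\in[0,\infty]$ such that
$$\|v^n(x)-\pi(x)\|\le\lambda^n\tau+\epsilon(v)\qquad\text{for all }n\ge1,\ x\in\mathcal T(\tau).\tag{3}$$

**Corollary 4.** *Suppose $\mathcal M$ does not have constant principal curvatures. Let $v_\theta$ be real-analytic networks, jointly continuous in $(\theta,x)$, with weights $\theta$ in a compact set. Then $\inf_\theta\epsilon(v_\theta)>0$.*

*Proof.* The drift is a supremum of continuous functions of $\theta$, so it attains its infimum. By Theorem 1 it is never zero. ∎

For polynomial maps we can determine the size of this error. Call $\mathcal M$ *algebraic* if there are polynomials $h_1,\dots,h_s$ that vanish on $\mathcal M$ and whose gradients span $N_p$ at every $p\in\mathcal M$. Let
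$$e_m=\inf\{\epsilon(v): v\text{ is a polynomial map of degree at most }m\}.$$

**Theorem 5.** *Let $\mathcal M$ be compact and algebraic. Fix $\lambda\in(0,1)$ and a sufficiently small $\tau>0$.*

*(i) If $\mathcal M$ has constant principal curvatures, then $e_m=0$ for all large $m$.*

*(ii) Otherwise there are $c,C>0$ such that, for all large $m$,*
$$e^{-Cm}\le e_m\le e^{-cm}.$$
*Moreover, there is $R>0$ such that every map $v:\mathbb R^d\to\mathbb R^d$ with an entire extension satisfies*
$$\epsilon(v)\ge\Lambda^{-C},\qquad\Lambda=\max\Big\{2,\sup_{z\in\mathbb C^d,\ \|z\|\le R}\|v(z)\|\Big\}.\tag{4}$$
*The constants depend only on $\mathcal M$, $\lambda$ and $\tau$.*

The proof is in Appendix B. Its upper bound uses a map that is within $e^{-cm}$ of $\pi$ after one step. In case (ii), unlimited repetition can therefore improve only the constant in the exponent.

## 5 Applications

### 5.1 Matrix manifolds

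Orbits of isotropy representations of symmetric spaces have constant principal curvatures (Palais & Terng, 1988; Heintze et al., 1991). They include spheres, Stiefel manifolds, the components of $O(n)$, Grassmannians represented by projectors, symmetric matrices with a prescribed spectrum, and products of these.

On each of them, (2) with $j=2$ gives $\|v^n-\pi\|\le C2^{-2^n}$ on a small tube. The second derivatives of $v^n$ grow at most exponentially in $n$. By interpolation, $(v^n)'\to\pi'$ at a doubly exponential rate on a smaller tube. Hence $O(\log\log(1/\epsilon))$ repetitions of one fixed polynomial supply the $C^1$ accuracy $\epsilon$ used in the analysis of (1).

In contrast, the closed connected hypersurfaces with constant principal curvatures are the hyperplanes, round spheres and round cylinders. No admissible map projects onto a non-round ellipsoid, a torus of revolution, or $SL(n)$ with $n\ge2$, even near one point.

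### 5.2 Data-driven control

Consider a system $x_{t+1}=\boldsymbol f(x_t,u_t)$, $y_t=\boldsymbol g(x_t,u_t)$ with real-analytic dynamics, a fixed initial state and a finite horizon. Its behavior manifold $\mathcal M_{\rm IO}$ is the graph of the analytic input-output map $\Phi:\boldsymbol u\mapsto\boldsymbol y$.

**Corollary 6.** *An admissible map that projects near some point of $\mathcal M_{\rm IO}$ exists if and only if $\Phi$ is affine.*

*Proof.* If $\Phi$ is affine, take $v=\pi$. Conversely, Theorem 1 and the structure theorem show that $\mathcal M_{\rm IO}$ is congruent to $\mathbb R^a\times\mathcal M'\times\{0\}$. A graph over a Euclidean space is contractible. A compact contractible manifold without boundary is a point, so $\mathcal M_{\rm IO}$ is an affine subspace. ∎

In particular, no analytic architecture and no amount of data yield an exactly projecting network for the unicycle model of Kharitenko et al.

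## 6 Conclusion and Future Work

Iterations of Newton–Schulz type exist precisely on the manifolds with constant principal curvatures. On other compact algebraic manifolds, a fixed polynomial leaves a drift, and at a prescribed rate its optimal size is exponential in the degree. These statements concern the closest-point projection. They do not prevent an optimization method from finding stationary points with a different retraction.

We have not determined the optimal drift for smooth manifolds that are not algebraic. It also remains open whether letting $\lambda\to1$ as the degree grows can beat the bound of Theorem 5.

## Appendix A. Proof of Theorem 1

### A.1 From an exact iteration to double normals: (a) ⇒ (b)

Let $\mathcal X$ be the vector space of real-analytic fields $X$ on $\mathbb R^d$ such that
$$P_{T_p}X(p+\xi)=0\qquad\text{for all }p\in\mathcal M,\ \xi\in N_p.\tag{5}$$
Put $H_x=\{X(x):X\in\mathcal X\}$. Then $H_x\subseteq N_q$ for every $q\in\operatorname{Crit}(x)$.

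By analyticity in $\xi$, it suffices to check (5) for each $p$ and small $\xi$. If $\mathcal M$ is analytic, its normal bundle is a connected analytic manifold. It then suffices to check (5) for $p$ in a nonempty open subset of $\mathcal M$.

Let $U\subseteq\mathcal T$ be an open neighborhood of $\mathcal M$, or of one of its points if $\mathcal M$ is analytic.

**Lemma 7.** *If an admissible map $v$ projects on $U$, then $\pi(x)-x\in H_x$ for all $x\in U$.*

*Proof.* Consider first discrete time and an analytic $v$. For $p\in\mathcal M\cap U$, continuity and $v^n(p)\to p$ give $v(p)=p$.

Fix $n$, and take $x\in\Sigma_p$ close to $p$. Both $x$ and $v^n(x)$ lie in $U$, and their orbits have the same limit. Hence $\pi(v^n(x))=p$, so $v^n(x)-x\in N_p$. This shows that $v^n-\mathrm{id}\in\mathcal X$. Letting $n\to\infty$ gives the claim.

If $v$ is rational, successive substitution writes $v^n=a_n/b_n$. The scalar polynomial $b_n$ is nonzero wherever the first $n$ steps are defined. The same argument applies to the polynomial fields $b_n\cdot(v^n-\mathrm{id})$.

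In continuous time, put $X_1=v-\mathrm{id}$ and $X_{n+1}=X_n'X_1$. Then $X_n(x)$ is the $n$th time derivative at $0$ of the trajectory from $x$. For $x\in U$, this trajectory stays in $U$ for a short time, and all its points have the same limit. It therefore stays in $\Sigma_{\pi(x)}$ for that time, and $X_n(x)\in N_{\pi(x)}$.

Thus $X_n\in\mathcal X$, after multiplication by a power of the denominator if $v$ is rational. The trajectory is analytic in time, so it remains in $x+H_x$ for all $t\ge0$. Its limit $\pi(x)$ lies there too. ∎

The conclusion also holds in the setting of Remark 3. Comparing the starting indices $i$ and $i+1$ gives $\pi\circ v_i=\pi$ on $U$. Hence $v_n\circ\dots\circ v_1-\mathrm{id}\in\mathcal X$, and we pass to the limit as before.

**Lemma 8.** *If $\pi(x)-x\in H_x$ for all $x\in U$, then (b) holds.*

*Proof.* Let $r=\max_{x\in\mathbb R^d}\dim H_x$. Choose $Y_1,\dots,Y_r\in\mathcal X$ that are independent at some point, and put $\omega=Y_1\wedge\dots\wedge Y_r$. By analyticity, $\Omega=\{\omega\ne0\}$ is open and dense.

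For $p\in\mathcal M\cap U$ and small $\xi\in N_p$, the $r+1$ vectors $\xi,Y_1(p+\xi),\dots,Y_r(p+\xi)$ lie in $H_{p+\xi}$. Therefore
$$\omega(p+\xi)\wedge\xi=0.$$
This identity extends to the whole normal bundle in the same way as (5).

Now take $x\in\Omega$ and $p,q\in\operatorname{Crit}(x)$. The identity puts $x-p$ and $x-q$ in the span of the $Y_i(x)$. That span is contained in $N_p\cap N_q$, so $p-q\in N_p\cap N_q$. Nondegenerate critical points persist when $x$ is perturbed, so (b) follows for all $x$ by density. ∎

### A.2 From double normals to curvature: (b) ⇒ (c)

Assume (b). Let $x=p+\xi\in\mathcal T\setminus\mathcal M$ with $p=\pi(x)$, and write $x_s=p+s\xi$.

**Lemma 9.** *If $s\ne0$ and $I-sS_p^\xi$ is invertible, then $\operatorname{Crit}(x_s)=\operatorname{Crit}(x)$.*

*Proof.* Let $q\in\operatorname{Crit}(x_s)$, possibly degenerate. For $t\ne1$ close to $1$, the point $q$ is a nondegenerate critical point for $q+t(x_s-q)$. Indeed, $\det(I-tS_q^{x_s-q})$ is a nonzero polynomial in $t$.

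The nondegenerate point $p\in\operatorname{Crit}(x_s)$ continues to a nondegenerate critical point $p_t$ for the same center. By (b), $p_t\in\Sigma_q$, and in the limit $p\in\Sigma_q$. Thus $\Sigma_q$ contains the line $p+\mathbb R\xi$.

It follows that $\operatorname{Crit}(x_s)=\{q:p+\mathbb R\xi\subseteq\Sigma_q\}$. This set does not depend on $s$, and $s=1$ satisfies the hypothesis. ∎

**Lemma 10.** *Let $\kappa\ne0$ be an eigenvalue of $S_p^\xi$. Suppose that only finitely many points of $\operatorname{Crit}(x)$ lie within distance $3\|\xi\|/|\kappa|$ of $p$. Then one of them, $q\ne p$, satisfies*
$$\kappa=\frac{2\langle\xi,q-p\rangle}{\|q-p\|^2}.\tag{6}$$

*Proof.* Let $y=x_{1/\kappa}$ and $c=\|y-p\|$. For $q\ne p$, equation (6) is equivalent to $\|y-q\|=c$.

Suppose that no $q\in\operatorname{Crit}(x)\setminus\{p\}$ satisfies it. Points farther than $3c$ from $p$ are farther than $2c$ from $y$. By the finiteness assumption, there is therefore $\delta\in(0,c/5)$ with
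$$\big|\,\|y-q\|-c\,\big|>5\delta\qquad\text{for all }q\in\operatorname{Crit}(x)\setminus\{p\}.$$

Choose $s_-<1/\kappa<s_+$ with $\|x_{s_\pm}-y\|<\delta/2$. Take them so close together that $[s_-,s_+]$ contains neither $0$ nor the reciprocal of a different eigenvalue. Define the compact sets
$$A_t=\mathcal M\cap\overline B(x_{s_-},t),\qquad B_t=\mathcal M\cap\overline B(x_{s_+},t).$$

By Lemma 9, the distance from either center has exactly one critical point with value in $[c-4\delta,c+4\delta]$, namely $p$. It is nondegenerate, and its value is within $\delta/2$ of $c$. The indices $i_\pm$ of the Hessians $I-s_\pm S_p^\xi$ differ by the multiplicity of $\kappa$.

Since the centers are less than $\delta$ apart,
$$A_{c-4\delta}\subseteq B_{c-3\delta}\subseteq A_{c-2\delta}\subseteq B_{c-\delta},\qquad A_{c+\delta}\subseteq B_{c+2\delta}\subseteq A_{c+3\delta}\subseteq B_{c+4\delta}.$$
In each chain, the composition of two consecutive inclusions crosses no critical value, so it is a homotopy equivalence. The middle inclusion of each chain is therefore both surjective and injective on homology. The five lemma gives
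$$H_*(B_{c+2\delta},B_{c-3\delta})\cong H_*(A_{c+3\delta},A_{c-2\delta}).$$

By Morse theory (Milnor, 1963, §3), the left side is $\mathbb Z$ concentrated in degree $i_+$. The right side is $\mathbb Z$ concentrated in degree $i_-$. This contradicts $i_+\ne i_-$. ∎

**Proof of (c).** Let $\varphi\in C_c^\infty(\mathbb R)$ vanish on an interval $[-a,a]$ with $a>0$. Define the smooth function
$$J_\varphi(x)=\operatorname{tr}\varphi\big(S_{\pi(x)}^{x-\pi(x)}\big),\qquad x\in\mathcal T.$$
We claim that its derivative at $x$ vanishes in all directions of $T_{\pi(x)}$. By density, we may assume that $x=p+\xi\notin\mathcal M$ and that all points of $\operatorname{Crit}(x)$ are nondegenerate.

Let $x(t)=p(t)+\xi(t)$ be a curve through $x$ with $\xi(t)$ parallel. Its velocity is $(I-S_p^\xi)\dot p\in T_p$, and every direction of $T_p$ arises in this way.

Fix $R>3\|\xi\|/a$. Only finitely many points of $\operatorname{Crit}(x)$ lie in $\overline B(p,R)$. Write $p(t),q_1(t),\dots,q_l(t)$ for their continuations. For small $t$, compactness shows that these include all points of $\operatorname{Crit}(x(t))$ in that ball.

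By (b), each of $q_i-p$, $x-p$ and $x-q_i$ lies in $N_p\cap N_{q_i}$, except possibly that $x-p$ need only be considered in $N_p$. The velocities $\dot p$ and $\dot x$ lie in $T_p$, and $\dot q_i$ lies in $T_{q_i}$. Hence
$$\frac{d}{dt}\|q_i-p\|^2=\frac{d}{dt}\|x-q_i\|^2=\frac{d}{dt}\|x-p\|^2=0.$$
The right side of (6) is determined by these three lengths, so it is constant for each $i$.

By Lemma 10, all eigenvalues of $S_{p(t)}^{\xi(t)}$ of modulus greater than $a$ lie in a fixed finite set. The continuous function $J_\varphi(x(t))$ thus takes finitely many values for small $t$, so it is constant there. This proves the claim.

Finally, take any parallel normal field along a compact curve, and rescale it so that $p(t)+\xi(t)$ stays in the tube. By the claim, $\operatorname{tr}\varphi(S_{p(t)}^{\xi(t)})$ is constant for every $\varphi$ as above. These traces determine the nonzero eigenvalues with their multiplicities, and hence the whole spectrum. ∎

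### A.3 Construction of the iteration: (c) ⇒ (d) ⇒ (a)

Apply the structure theorem. On the first Euclidean factor take the potential $0$, and on the last take $\frac12\|\cdot\|^2$. Potentials add over the factors, so it remains to treat $\mathcal M'$.

By Hermite interpolation, there is a polynomial that agrees with $\frac12\|z-z^*\|^2$ to order $j$ at each point $z^*$ of the finite orbit $Wz_0$. Its average $u$ over $W$ has the same property. Thus
$$\|z-\nabla u(z)-z_0\|\le C\|z-z_0\|^j\qquad(\|z-z_0\|\le1).\tag{7}$$
Let $g$ be a polynomial with $g(\iota_qz)=u(z)$.

*The gradient of $g$.* The differential of $q\mapsto\iota_qz$ is minus the Weingarten map of $L$ in the direction $\iota_qz$. For fixed $q$, its determinant is a polynomial in $z$, equal to $1$ when $\iota_qz=q$. So for a dense set of $z$ this differential maps onto $T_qL$, which forces $\nabla g(\iota_qz)\perp T_qL$. By continuity,
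$$\nabla g(\iota_qz)=\iota_q\nabla u(z)\qquad\text{for all }q,z.\tag{8}$$

*The normal spaces of $\mathcal M'$.* Let $p\in\mathcal M'$ and $x\in\Sigma_p$. The fiber $F=\{q\in L:\iota_qz_0=p\}$ is a compact submanifold. At $q\in F$, the differential of the submersion is self-adjoint, with kernel $T_qF$ and image $T_p\mathcal M'$. Hence
$$N_p\mathcal M'=T_qF\oplus N_qL.$$
This linear space contains $p$, so it equals $\Sigma_p$.

Choose $q\in F$ maximizing $\langle x,q\rangle$. Then $x\perp T_qF$, so $x=\iota_qz$ for some $z$, with $\|z-z_0\|=\|x-p\|$. By (7) and (8), for $\|x-p\|\le1$,
$$v(x)=\iota_q(z-\nabla u(z))\in\Sigma_p,\qquad\|v(x)-p\|\le C\|x-p\|^j.$$
For small $\tau$ this gives (2).

To deduce (a), shrink $\tau$ so that $C\tau^{j-1}\le\frac12$. Each step then preserves $\pi(x)$ and at least halves the distance to it. The flow also stays in $\Sigma_p$ and satisfies $\frac d{dt}\|x-p\|^2\le-\|x-p\|^2$. Thus $v$ projects in both senses. ∎

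## Appendix B. Proof of Theorem 5

Part (i) follows from (2) with $j=2$ and $C\tau\le\lambda$. We prove (ii). An algebraic $\mathcal M$ is real-analytic, and so is $\pi$. Constants below do not depend on $v$ or $m$.

### B.1 The upper bound

Put $h=(h_1,\dots,h_s)$. For $x=p+\xi$ with $p=\pi(x)$, define
$$A(x)=\int_0^1h'(p+t\xi)\,dt\;P_{N_p},\qquad B(x)=\big(A(x)^\top A(x)+P_{T_p}\big)^{-1}A(x)^\top.$$
The inverse exists on $\mathcal M$. For small $\tau$, the matrix function $B$ is therefore analytic near the closure of $\mathcal T(\tau)$. Since $h(x)=A(x)\xi$, we have $B(x)h(x)=\xi$.

A function analytic near a compact subset of $\mathbb R^d$ is approximated there by polynomials of degree $l$ with error $O(e^{-cl})$ (the Bernstein–Walsh theorem; Siciak, 1981). Let $B_l$ be such an approximation of $B$, with $l=m-\deg h$. Then $v=\mathrm{id}-B_lh$ has degree at most $m$ and satisfies
$$\|v(x)-\pi(x)\|\le\beta\|x-\pi(x)\|\quad\text{on }\mathcal T(\tau),\qquad\beta=Ce^{-cm}.$$

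For large $m$ we have $\beta\le\min\{\lambda,\frac12\}$. The orbit $x_n=v^n(x)$ then satisfies
$$\|x_n-\pi(x_n)\|\le\beta^n\tau,\qquad\|\pi(x_{n+1})-\pi(x_n)\|\le2\beta^{n+1}\tau.$$
Summing gives $\epsilon(v)\le4\beta\tau$. Decreasing $c$ yields the upper bound.

### B.2 A complex normal space that the iteration must leave

Let $V\subseteq\mathbb C^d$ be the Zariski closure of $\mathcal M$. It is irreducible because $\mathcal M$ is connected and analytic. Near each point of $\mathcal M$, it coincides with the complex $k$-manifold cut out by $d-k$ of the $h_i$. Its regular locus $V^\circ$ is thus a connected complex $k$-manifold containing $\mathcal M$.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, and keep the Hermitian norm for distances. Put
$$\Sigma_q^{\mathbb C}=q+(T_qV)^\perp,\qquad\mathcal N=\{(q,x):q\in V^\circ,\ x\in\Sigma_q^{\mathbb C}\}.$$
Then $\mathcal N$ is a smooth irreducible variety of dimension $d$. The map $E(q,x)=x$ is locally invertible at $(p,p)$ for $p\in\mathcal M$, so it is dominant. Consequently, over some nonempty Zariski open set $G\subseteq\mathbb C^d$, it is a finite unramified covering with connected total space $E^{-1}(G)$.

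**Lemma 11.** *If $\mathcal M$ does not have constant principal curvatures, there are $x_0\in\mathcal T(\tau)$ and $q_0\in V^\circ$ with $x_0\in\Sigma^{\mathbb C}_{q_0}$ and $\pi(x_0)\notin\Sigma^{\mathbb C}_{q_0}$.*

*Proof.* Let $Z$ consist of the pairs $(p,x)\in E^{-1}(G)$ such that $p\in\Sigma_q^{\mathbb C}$ for every $(q,x)\in E^{-1}(x)$. Locally this condition is a finite system of holomorphic equations, so $Z$ is a closed analytic subset.

If the lemma fails, $Z$ contains $(\pi(x),x)$ for every real $x\in\mathcal T(\tau)\cap G$. In the local coordinate $x$, these points fill an open subset of $\mathbb R^d$. The identity theorem and connectedness give $Z=E^{-1}(G)$.

Condition (b) then holds for $x$ in the dense set $G\cap\mathbb R^d$, and by continuity for all $x$. This contradicts Theorem 1. ∎

### B.3 The lower bound

We use the standard propagation of smallness for holomorphic functions. Let $\mathcal W$ be a connected complex $n$-manifold, let $K_0$ be a closed cube of $\mathbb R^n$ in a holomorphic chart, and let $K_1\subseteq\mathcal W$ be compact. Then there are a compact set $K_2\subseteq\mathcal W$ and $\theta\in(0,1)$ such that every holomorphic $F$ satisfies
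$$\sup_{K_1}|F|\le\big(\sup_{K_0}|F|\big)^\theta\big(\sup_{K_2}|F|\big)^{1-\theta}.\tag{9}$$
This follows from the two-constants theorem in each variable, and then the three-circles theorem along finitely many chains of charts.

Fix $x_0,q_0$ from Lemma 11. Put $\Sigma=\Sigma_{q_0}^{\mathbb C}$ and $\Delta=\operatorname{dist}(\pi(x_0),\Sigma)>0$. Let $v$ be entire, with drift $\epsilon$. In proving (4), we may assume that
$$\epsilon\le\min\{(1-\lambda)\tau/2,\ \Delta/4\}.\tag{10}$$

*Step 1: $v$ nearly preserves real normal spaces.* By (3) and (10), $v$ maps $\mathcal T(\tau)$ into itself. For $x\in\mathcal T(\tau)$, put $p=\pi(x)$ and $p'=\pi(v(x))$. Apply (3) to both $x$ and $v(x)$, and let $n\to\infty$. This gives $\|p-p'\|\le2\epsilon$. Therefore
$$\|P_{T_p}(v(x)-x)\|\le\|p'-p\|+\|P_{T_p}-P_{T_{p'}}\|\,\|v(x)-p'\|\le C\epsilon.\tag{11}$$

*Step 2: $v$ nearly preserves $\Sigma$.* On the connected complex manifold
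$$\mathcal W=\{(q,x,w):(q,x)\in\mathcal N,\ w\in T_qV\},$$
consider the holomorphic function $F(q,x,w)=\langle w,v(x)-x\rangle$.

Near $(p,p,0)$ with $p\in\mathcal M$, the pair $(x,P_{T_p}w)$ gives holomorphic coordinates. Real coordinates correspond to real points $(\pi(x),x,w)$. By (11), $|F|\le C\epsilon$ on a fixed real cube $K_0$.

Choose $R_1$ such that the ball of radius $R_1$ about the origin contains $\mathcal T(\tau)$ and its Hermitian projection onto $\Sigma$. Apply (9) with
$$K_1=\{(q_0,z,w)\in\mathcal W:\|z\|\le R_1,\ \|w\|\le1\}.$$
Take $R\ge R_1+1$ so large that the $x$-components of $K_2$ have norm at most $R$. Then $|F|\le C\Lambda$ on $K_2$.

The distance from a point $y$ to $\Sigma$ is the maximum of $|\langle w,y-q_0\rangle|$ over unit vectors $w\in T_{q_0}V$. Hence (9) gives
$$\operatorname{dist}(v(z),\Sigma)\le C\Lambda\epsilon^\theta\qquad(z\in\Sigma,\ \|z\|\le R_1).\tag{12}$$

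*Step 3: the orbit of $x_0$.* By Cauchy's estimate, $v$ is $\Lambda$-Lipschitz on the complex ball of radius $R_1$. Let $\delta_n=\operatorname{dist}(v^n(x_0),\Sigma)$. Comparing $v^n(x_0)$ with its nearest point in $\Sigma$ and using (12), we obtain
$$\delta_0=0,\qquad\delta_{n+1}\le\Lambda\delta_n+C\Lambda\epsilon^\theta.$$

Fix $N\ge1$ with $\lambda^N\tau\le\Delta/4$. By (3) and (10), $v^N(x_0)$ is within $\Delta/2$ of $\pi(x_0)$. Thus
$$\Delta/2\le\delta_N\le CN\Lambda^N\epsilon^\theta.$$
Since $\Lambda\ge2$, this proves (4) with a larger constant $C$.

Finally, let $v$ be a polynomial of degree at most $m$. If (10) fails, its drift exceeds a fixed positive constant. Otherwise $v$ is uniformly bounded on a real cube inside $\mathcal T(\tau)$. Chebyshev's growth bound in each variable gives $\Lambda\le C^m$, and (4) yields $\epsilon(v)\ge e^{-Cm}$. ∎
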